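\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ucnf}{\text{CNF}^{\forall}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\solve}{\mathsf{Solve}}
\newcommand{\opt}{\mathsf{Optimize}}
\newcommand{\round}{\mathsf{Round}}

\begin{document}

\title{The Counterexample Complexity of Analytic Exists-Forall Problems over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many counterexamples are needed, in the worst case, to $\delta$-decide exists-forall formulas with analytic constraints on boxes by ground instantiation. For $n$ existential variables, $m$ universal variables and clauses of at most $k$ literals, the number is $\Theta(\delta^{-\alpha})$, where $\alpha=\min\{d,(d+k-1)/2\}$ and $d=\min\{n,m\}$. The constants depend on the dimensions and on a compact family of constraints. The lower bound holds for quadratic constraints. The upper bound is attained in expectation, however the candidates are chosen, by locally optimizing each counterexample under a small random perturbation and rounding it to a sparse grid. We also show that learning the globally most violated counterexample can take almost quadratically more rounds when clauses are wide and the dimension is much larger, and that box pruning can take $\Omega(\delta^{-n})$ steps where $O(\delta^{-1})$ counterexamples suffice.
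\end{abstract}

\section{Introduction}\label{sec:intro}

Delta-decision procedures~\cite{GAC} solve nonlinear problems over the reals up to a one-sided error $\delta$. Kong, Solar-Lezama and Gao~\cite{KSG} extended them to $\exists\forall$-formulas, which express problems such as global optimization and Lyapunov function synthesis. Their procedure follows counterexample-guided inductive synthesis (CEGIS)~\cite{SL}: it finds values of the universal variables that violate a clause, and uses the resulting ground constraints to exclude values of the existential variables. They observed that running a local optimizer on each counterexample often makes the solver much faster. Their analysis concerns $\delta$-completeness, and it leaves open how many counterexamples are needed and how they should be chosen.

Let the formula have $n$ existential and $m$ universal variables, and put $d=\min\{n,m\}$. A packing argument bounds the number of counterexamples by $O(\delta^{-d})$, the size of a grid of step $\delta$. For a clause with a single smooth literal, a grid of step $\sqrt\delta$ is enough, because the violation is flat to first order at its maximum. Disjunctions invalidate this argument. The violation of a clause is the minimum of the violations of its literals, so it usually has a kink at its maximum. Such clauses arise from every implication and every side condition on the universal variables.

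We show that for analytic constraints and clauses of at most $k$ literals, the worst-case number of counterexamples is $\Theta(\delta^{-\alpha})$, where
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{d,\ \frac{d+k-1}{2}\Big\}.
\end{equation}
Thus each additional literal costs a factor $\delta^{-1/2}$, until the packing bound is reached. The results are as follows.
\begin{enumerate}
\item A counterexample-guided loop attains $O(\delta^{-\alpha})$ rounds in expectation (Theorem~\ref{thm:upper}). It perturbs the clauses once at random, moves each counterexample to an approximate stationary point, and rounds it to a sparse grid. The bound holds for every synthesizer and for every choice among the stationary points. For $C^\infty$ constraints the bound is $\delta^{-\alpha-o(1)}$.
\item No procedure that refutes formulas by ground instances does better, even for quadratic constraints (Theorem~\ref{thm:lower}).
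\item The natural rule of learning the most violated counterexample is far from optimal (Theorem~\ref{thm:greedy}). With $k\ge5$ and unfavorable tie-breaking it can need $\Omega(\delta^{-(k-4)\lfloor n/(k-2)\rfloor})$ rounds, for \emph{every} synthesizer. For $1\ll k\ll n$ this exponent is about $n$, while $\alpha$ is about $n/2$.
\item Procedures that remember only boxes, as in~\cite{KSG}, can need $\Omega(\delta^{-n})$ pruning steps on a linear clause with $\alpha=1$ (Theorem~\ref{thm:box}).
\end{enumerate}
These bounds count counterexamples. They do not bound the running time of the ground solver. The dimensions are fixed as $\delta\to0$, and the hard formulas contain $\delta$ as a coefficient.

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:upper} proves $\delta$-completeness and the upper bound, and Section~\ref{sec:lower} proves the lower bounds.

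\paragraph{Related Work.}
In semi-infinite programming, the loop with most violated counterexamples is the method of Blankenship and Falk~\cite{BF}. Disjunctive versions are used for generalized semi-infinite programs~\cite{MT}. An explicit packing bound for the related cutting-plane loop appears in~\cite{Lan}, and examples that need exponentially many points in the dimension appear in~\cite{TJK}. Faster rates are known under convexity assumptions~\cite{OC}. For a single smooth constraint, the quadratic accuracy of suitable grids is due to Still~\cite{Still}, and the exponent $d/2$ parallels the approximation of convex bodies by polytopes~\cite{Dudley}. We know of no earlier general bound below $\delta^{-d}$ for nonconvex clauses with several literals. Jha and Seshia~\cite{JS} compare kinds of counterexamples by the classes of programs that they make learnable. Our general lower bound also covers quantifier instantiation in SMT solvers~\cite{GM}, as long as the universal variables are replaced by constants.

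Several ingredients of the proofs are known. The dimension count for perturbed optimality conditions is that of~\cite{DIL}. We make it quantitative with covering bounds, in the manner of Yomdin's quantitative Sard theorem~\cite{YC}. Rounding through a vertex of a linear program is familiar from discrepancy theory~\cite{BeckFiala}. The use of spheres to isolate many points, in Section~\ref{sec:greedy}, goes back to Behrend~\cite{Behrend}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Delta-Decisions and Ground Instances}

Let $n,m,k\ge1$, $X=[0,1]^n$ and $Y=[0,1]^m$. Other boxes are handled by rescaling. Norms without a subscript are Euclidean, and $0<\delta\le1$ throughout.

\begin{definition}[$\ucnf$-Formulas]
A $\ucnf$-formula of width $k$ has the form
\[
\varphi(x):=\bigwedge_{i=1}^{M}\forall y\in Y\ \bigvee_{j=1}^{k}g_{ij}(x,y)\le0,\qquad x\in X.
\]
The \emph{violation} of clause $i$ is $v_i(x,y)=\min_j g_{ij}(x,y)$. The \emph{$\delta$-weakening} $\varphi^{-\delta}(x)$ states that $v_i(x,y)\le\delta$ for all $i$ and all $y\in Y$.
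\end{definition}
This is the normal form of~\cite{KSG} with the signs reversed. Shorter clauses are padded by repeating a literal. A procedure is \emph{$\delta$-complete} if it always terminates, answers {\bf unsat} only when $\varphi$ is unsatisfiable, and answers {\bf $\delta$-sat} only when $\varphi^{-\delta}$ is satisfiable.

\begin{definition}[Instances and Refutations]
For $b\in Y$, the \emph{ground instance} $(i,b)$ is the constraint $v_i(x,b)\le0$. It \emph{excludes} the points $x$ with $v_i(x,b)>0$. A \emph{refutation} is a finite set of ground instances that together exclude all of $X$.
\end{definition}

We always assume that the $g_{ij}$ are $C^2$. We fix $L\ge1$ bounding their absolute values, their gradients and the operator norms of their Hessians on $X\times Y$. The sharp bound needs more regularity.

\begin{definition}[Analytic Families]
An \emph{analytic family} is given by a compact box $A$ of parameters and functions $g_{ij}(x,y;a)$ that are real analytic on a neighborhood of $X\times Y\times A$. Each $a\in A$ gives one formula of the family.
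\end{definition}
Polynomials of bounded degree with bounded coefficients form an analytic family. So do expressions in $\exp$, $\log$, $\sin$ and similar functions, on boxes that avoid their singularities. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n,m,k,M,L$ and the family, but never on $a$ or $\delta$.

We use a ground solver $\solve(\psi,\varepsilon)$ as in~\cite{GAC}. Given a quantifier-free formula $\psi$ over a box, it either reports correctly that $\psi$ has no solution, or returns a point satisfying $\psi$ with every inequality relaxed by $\varepsilon$. We assume nothing about which point it returns.

\subsection{Covering Definable Sets}

The structure $\R_{\mathrm{an}}$ is the real field with all analytic functions restricted to compact boxes. It is o-minimal, and definable maps do not increase dimension~\cite{DM}. A \emph{$\rho$-cube} is a closed cube of the grid $\rho\mathbb{Z}^N$.

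\begin{proposition}[\cite{YC,PW}]\label{prop:cover}
Let $(S_a)_a$ be a family of subsets of $[-4,4]^N$ that is definable in $\R_{\mathrm{an}}$, with $\dim S_a\le D$ for all $a$. There is a constant $C$ such that every $S_a$ meets at most $C\rho^{-D}$ of the $\rho$-cubes, for all $0<\rho\le1$.
\end{proposition}
This follows from the uniform parametrization theorem in~\cite[Sect.~5]{PW}. By that theorem each $S_a$ is covered by the images of a bounded number of $C^1$ maps, defined on unit cubes of dimension at most $D$, with uniformly bounded derivatives.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is the usual loop between synthesis and verification, with two steps applied to each counterexample before it is learned. Local optimization will give the bound in terms of $n$, and rounding will give the bound in terms of $m$. The errors are separated as in the double-sided error control of~\cite{KSG}. Put
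\begin{equation}\label{eq:rho}
\rho=1\Big/\Big\lceil\sqrt{32L(n+m)/\delta}\,\Big\rceil,\qquad \mu=L(n+m)\rho^2 .
\end{equation}
Then $1/\rho$ is an integer, $\rho=\Theta(\sqrt\delta)$ and $\mu\le\delta/32$.

\begin{algorithm}[ht]
\caption{Synthesis with Perturbed and Rounded Counterexamples}\label{alg:main}
\begin{algorithmic}[1]
\State draw $\omega=(w,s)\in\R^m\times\R^k$ uniformly from $(\rho^3\mathbb{Z}\cap[-\rho^2,\rho^2])^{m+k}$
\State $I\gets\emptyset$
\Loop
\State $x\gets\solve\big(\bigwedge_{(i,b)\in I}v_i(x,b)\le0,\ \delta/4\big)$\label{line:syn}
\State {\bf if} there is no solution {\bf then return unsat}
\State $(i,y_0)\gets\solve\big(\bigvee_i v_i(x,y_0)\ge\delta,\ \delta/4\big)$\Comment{$v_i(x,y_0)\ge3\delta/4$}\label{line:ver}
\State {\bf if} there is no solution {\bf then return $\delta$-sat}
\State $y\gets\opt(i,x,y_0,\omega)$
\State $b\gets\round(i,x,y)$
\State $I\gets I\cup\{(i,b)\}$
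\EndLoop
\end{algorithmic}
\end{algorithm}

From now on we drop the index $i$ when discussing one clause, and $\nabla$ denotes the gradient with respect to $y$.

\subsection{Perturbed Local Optimization}

The local optimizer is applied to the perturbed violation
\[
v^\omega(x,y)=\min_j\big(g_j(x,y)+s_j\big)+w\cdot y ,
\]
which satisfies $|v^\omega-v|\le(m+1)\rho^2\le\mu$. The learned instances are instances of the original formula, so the perturbation does not affect soundness.

Let $N_Y(y)$ be the normal cone of $Y$ at $y$. It consists of the vectors $\nu$ with $\nu_l\le0$ if $y_l=0$, with $\nu_l\ge0$ if $y_l=1$, and with $\nu_l=0$ otherwise.

\begin{definition}[Stationarity]\label{def:stat}
A pair $(x,y)\in X\times Y$ is \emph{$(\omega,\tau)$-stationary} if there are $\lambda_1,\dots,\lambda_k\ge0$ with sum $1$ and $\nu\in N_Y(y)$ such that
\begin{gather}
\Big\lVert\sum_j\lambda_j\nabla g_j(x,y)+w-\nu\Big\rVert_\infty\le\tau,\label{eq:s1}\\
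g_j(x,y)+s_j\le\min_{l}\big(g_l(x,y)+s_l\big)+\tau\quad\text{whenever }\lambda_j>0.\label{eq:s2}
\end{gather}
\end{definition}
These are the first-order optimality conditions with tolerance $\tau$. The routine $\opt$ may return \emph{any} $y$ such that
\begin{equation}\label{eq:opt}
(x,y)\text{ is }(\omega,\rho^3)\text{-stationary}\qquad\text{and}\qquad v(x,y)\ge5\delta/8 .
\end{equation}
No global search is needed for this. The standard prox-linear method~\cite{DP} suffices.

\begin{lemma}\label{lem:opt}
Given $y_0$ with $v(x,y_0)\ge3\delta/4$, a point satisfying \eqref{eq:opt} can be found by solving $O(\delta^{-3})$ convex quadratic programs.
\end{lemma}
\begin{proof}
Start at $y=y_0$, and repeatedly replace $y$ by the maximizer $y^+$ over $Y$ of
\[
\Psi(y')=\min_j\big(g_j(x,y)+s_j+\nabla g_j(x,y)\cdot(y'-y)\big)+w\cdot y'-\tfrac L2\norm{y'-y}^2 .
\]
Let $\Delta=\norm{y^+-y}$. We have $\Psi\le v^\omega(x,\cdot)$, with equality at $y$, and $\Psi$ is $L$-strongly concave. Hence $v^\omega(x,y^+)\ge v^\omega(x,y)+L\Delta^2/2$. Since $v^\omega$ is bounded, a step with $\Delta\le\rho^3/(2L)$ occurs within $O(\rho^{-6})$ iterations. We return its $y^+$.

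Optimality of $y^+$ gives $\sum_j\lambda_j\nabla g_j(x,y)+w-L(y^+-y)\in N_Y(y^+)$, for a probability vector $\lambda$ supported on the indices that attain the minimum in $\Psi(y^+)$. So at $y^+$, condition \eqref{eq:s1} holds with tolerance $2L\Delta$ and \eqref{eq:s2} with tolerance $L\Delta^2$. Both are at most $\rho^3$. Finally, $v(x,y^+)\ge v(x,y_0)-2\mu>5\delta/8$.\qed
\end{proof}

\subsection{Rounding to a Sparse Grid}

Let $G\subseteq Y$ consist of the points whose coordinates are all multiples of $\rho^2$, with all but at most $k-1$ of them multiples of $\rho$. Then
\begin{equation}\label{eq:G}
|G|=O\big(\rho^{-m-\min\{m,k-1\}}\big)=O\big(\delta^{-\min\{m,(m+k-1)/2\}}\big).
\end{equation}
For example, when $m=k=2$ the set $G$ consists of horizontal and vertical lines at distance $\rho$, sampled at step $\rho^2$. The routine $\round$ may return any $b\in G$ such that
\begin{equation}\label{eq:round}
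\norm{b-y}_\infty\le\rho\qquad\text{and}\qquad\nabla g_j(x,y)\cdot(b-y)\ge-\mu\quad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:round}
For every $(x,y)\in X\times Y$, a point $b\in G$ satisfying \eqref{eq:round} can be found by solving one linear program. Every such $b$ has $v(x,b)\ge v(x,y)-2\mu$.
\end{lemma}
\begin{proof}
Let $B\subseteq Y$ be a $\rho$-cube containing $y$. Maximize $t$ subject to
\[
y'\in B,\qquad \nabla g_j(x,y)\cdot(y'-y)\ge t\quad(j=1,\dots,k).
\]
The point $(y,0)$ is feasible, $t$ is bounded above, and the feasible region contains no line. So there is an optimal vertex $(y',t)$, and $t\ge0$. At this vertex $m+1$ linearly independent constraints are tight, and at least $m+1-k$ of them are bounds on distinct coordinates. Hence at most $k-1$ coordinates of $y'$ are not multiples of $\rho$.

Round those coordinates to the nearest multiples of $\rho^2$. This gives $b\in B\cap G$ and changes each inner product by at most $L\sqrt m\rho^2/2\le\mu/2$, which proves \eqref{eq:round}. For any $b$ satisfying \eqref{eq:round}, Taylor's theorem gives $g_j(x,b)\ge g_j(x,y)-\mu-Lm\rho^2/2\ge g_j(x,y)-2\mu$.\qed
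\end{proof}

\begin{remark}
The two lemmas are stated in exact arithmetic. The numerical inequalities in \eqref{eq:opt} and \eqref{eq:round} can be met strictly by rational data. For \eqref{eq:opt}, approximate a maximizer of $v^\omega(x,\cdot)$ within its face of $Y$, together with its multipliers. For \eqref{eq:round}, the proof above leaves a slack of $\mu/2$. So both routines are effective when the $g_{ij}$ and their gradients are computable. The analysis below uses only \eqref{eq:opt} and \eqref{eq:round}.
\end{remark}

\section{$\delta$-Completeness and the Number of Rounds}\label{sec:upper}

Call a round \emph{productive} if it learns an instance. Every round except the last is productive. If a productive round has data $(i,x,y,b)$ and $x'$ is any later candidate, then
\begin{equation}\label{eq:progress}
v_i(x,b)\ge\delta/2\qquad\text{and}\qquad v_i(x',b)\le\delta/4 .
\end{equation}
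The first inequality follows from \eqref{eq:opt} and Lemma~\ref{lem:round}, and the second from Line~\ref{line:syn}.

We count the productive rounds by the $\rho$-cube of $X\times Y$ that contains $(x,y)$. There are $\rho^{-n-m}$ such cubes. The first lemma shows that only $O(\rho^{-n})$ of them can be visited on average. This is where the perturbation is used.

\begin{lemma}[Few Cubes]\label{lem:cubes}
Fix a clause, and let $K(\omega)$ be the number of $\rho$-cubes of $X\times Y$ that contain an $(\omega,\rho^3)$-stationary pair.
\begin{enumerate}
\item In an analytic family, $\mathbb{E}\,K(\omega)=O(\rho^{-n})$.
\item If the $g_j$ are $C^{r+1}$ with $r\ge1$, then $\mathbb{E}\,K(\omega)=O(\rho^{-n-3(n+m)/r})$, with a constant that depends on $r$ and on a bound for the $C^{r+1}$ norms.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first statement with the larger tolerance $3\rho^3$. Define
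\[
\Gamma=\big\{(x,y,u)\in X\times Y\times[-4,4]^{m+k}:\ (x,y)\text{ is }(\rho^2u,0)\text{-stationary}\big\}.
\]
As $a$ and $\rho$ vary, these sets form one definable family.

\emph{The dimension of $\Gamma$ is at most $n+m+k$.} Consider the points of $\Gamma$ for which $y$ lies in the relative interior of a given face $F$ of $Y$, and which have a multiplier $\lambda$ with a given support $J$. Write $\rho^2u=(w',s')$. Such a point is determined by the following data:
\begin{itemize}
\item $x$, which has $n$ degrees of freedom;
\item $y\in F$ and $\nu$ orthogonal to $F$, which together have $m$;
\item $\lambda$, which has $|J|-1$, and the common value $t$ of $g_j+s'_j$ for $j\in J$;
\item the $k-|J|$ numbers $s'_j$ with $j\notin J$.
\end{itemize}
Indeed, $w'=\nu-\sum_j\lambda_j\nabla g_j(x,y)$, and $s'_j=t-g_j(x,y)$ for $j\in J$. So these points lie in a definable image of a set of dimension $n+m+k$. There are finitely many pairs $(F,J)$, which proves the claim. By Proposition~\ref{prop:cover}, $\Gamma$ meets $O(\rho^{-n-m-k})$ of the $\rho$-cubes $D\times U$, where $D\subseteq X\times Y$ and $U\subseteq\R^{m+k}$.

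\emph{An approximate stationary pair is exact for a nearby perturbation.} Let $(x,y)$ be $(\omega,3\rho^3)$-stationary with multipliers $\lambda,\nu$. Put $t=\min_l(g_l(x,y)+s_l)$ and
\[
w'=\nu-\sum_j\lambda_j\nabla g_j(x,y),\qquad
s'_j=\begin{cases}t-g_j(x,y)&\text{if }\lambda_j>0,\\ s_j&\text{otherwise.}\end{cases}
\]
Then $\omega'=(w',s')$ satisfies $\norm{\omega'-\omega}_\infty\le3\rho^3$, and $(x,y)$ is $(\omega',0)$-stationary. Thus $(x,y,\omega'/\rho^2)\in\Gamma$.

\emph{Averaging.} If $D$ contains an $(\omega,3\rho^3)$-stationary pair, it follows that some cube $D\times U$ meets $\Gamma$ and has $U$ within $\ell_\infty$-distance $3\rho$ of $\omega/\rho^2$. The vector $\omega/\rho^2$ is uniform on $(\rho\mathbb{Z}\cap[-1,1])^{m+k}$, so for a fixed $U$ this has probability $O(\rho^{m+k})$. Summing over the cubes that meet $\Gamma$ gives $O(\rho^{-n})$.

For the second statement, cover $X\times Y$ by $O(\rho^{-3(n+m)/r})$ boxes of side at most $c\rho^{3/r}$. For a small constant $c$, the Taylor polynomials of degree $r$ approximate the $g_j$ and their gradients within $\rho^3$ on each box. A pair in the box that is $(\omega,\rho^3)$-stationary for the $g_j$ is then $(\omega,3\rho^3)$-stationary for these polynomials. The sets $\Gamma$ of all $k$-tuples of polynomials of degree at most $r$ form one semialgebraic family. So the argument above gives $O(\rho^{-n})$ for each box, with a common constant. Summing over the boxes finishes the proof.\qed
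\end{proof}

The second lemma bounds the number of visits to one cube. Up to errors of order $\delta$, the literals are affine in $y$ on a cube, so a counterexample matters only through $k$ linear forms. Stationarity supplies one linear relation among them.

\begin{lemma}[Few Rounds per Cube]\label{lem:visits}
Fix $\omega$, a clause and a $\rho$-cube $D\subseteq X\times Y$. In any run, $O(\rho^{-(k-1)})$ productive rounds use this clause and have $(x,y)\in D$.
\end{lemma}
\begin{proof}
The box $Y$ has $3^m$ faces, so it suffices to count the rounds in which $y$ lies in the relative interior of one given face. Choose one of these rounds, with pair $(x^\circ,y^\circ)$ and multipliers $\lambda,\nu$. Define
\[
q_j=\nabla g_j(x^\circ,y^\circ),\qquad \Phi(y)=\big(q_j\cdot(y-y^\circ)\big)_{j=1}^k\in\R^k .
\]
For each round under consideration we have $\norm{y-y^\circ}_\infty\le\rho$, and hence $\norm{\Phi(y)}_\infty\le L\sqrt m\,\rho$. Since $y$ and $y^\circ$ lie in the same face, $\nu\cdot(y-y^\circ)=0$. So \eqref{eq:s1} gives
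\begin{equation}\label{eq:relation}
|\lambda\cdot\Phi(y)|\le(\rho^2+\rho^3)\,m\rho\le2m\rho^3 .
\end{equation}

Partition $\R^k$ into half-open cells of side $\rho^2$, and choose $j^*$ with $\lambda_{j^*}\ge1/k$. The coordinates $\Phi_j(y)$ with $j\ne j^*$ select one of $O(\rho^{-(k-1)})$ tuples of intervals. Once that tuple is fixed, \eqref{eq:relation} confines $\Phi_{j^*}(y)$ to an interval of length at most $k(\rho^2+4m\rho^3)=O(\rho^2)$. So the points $\Phi(y)$ occupy $O(\rho^{-(k-1)})$ cells. It remains to show that no cell is used twice.

Suppose that a round with data $(x,y,b)$ and a later round with pair $(x',y')$ use the same cell. Then $|q_j\cdot(y-y')|\le\rho^2\le\mu$ for every $j$. Fix $j$ and write $q'=\nabla g_j(x',y')$. The gradients of $g_j$ at two points of $D$ differ by at most $L\sqrt{n+m}\,\rho$. Also, $b-y$ and $y-y'$ have norm at most $\sqrt m\,\rho$. Using \eqref{eq:round} in the first line, we obtain
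\begin{align*}
q'\cdot(b-y)&\ge\nabla g_j(x,y)\cdot(b-y)-\mu\ge-2\mu,\\
q'\cdot(y-y')&\ge q_j\cdot(y-y')-\mu\ge-2\mu .
\end{align*}
Since $\norm{b-y'}^2\le4m\rho^2$, Taylor's theorem at $(x',y')$ gives
\[
g_j(x',b)\ge g_j(x',y')+q'\cdot(b-y')-2Lm\rho^2\ge\frac{5\delta}8-6\mu\ge\frac{7\delta}{16}.
\]
This holds for all $j$, so $v(x',b)>\delta/4$, which contradicts \eqref{eq:progress}.\qed
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For $\ucnf$-formulas of width $k$ with $C^2$ functions, Algorithm~\ref{alg:main} is $\delta$-complete for every $\omega$. There is a number $N(\omega)$ that bounds the number of rounds for all admissible answers of $\solve$, $\opt$ and $\round$, and has the following properties, with $\alpha$ as in \eqref{eq:alpha}.
\begin{enumerate}
\item For every $\omega$, $N(\omega)=O(\delta^{-\min\{n,\,m,\,(m+k-1)/2\}})$.
\item In an analytic family, $\mathbb{E}\,N(\omega)=O(\delta^{-\alpha})$.
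\item For $C^{r+1}$ functions, $\mathbb{E}\,N(\omega)=O(\delta^{-\alpha-3(n+m)/(2r)})$, with a constant that depends on $r$ and on a bound for the $C^{r+1}$ norms.
\end{enumerate}
\end{theorem}
\begin{proof}
If the algorithm returns {\bf unsat}, then $I$ is a refutation. If it returns {\bf $\delta$-sat}, then Line~\ref{line:ver} has shown that $v_i(x,y)<\delta$ for all $i$ and $y$. So both answers are correct. Termination follows from the first two of the following three bounds on the number of productive rounds.

First, by \eqref{eq:progress} no instance is learned twice. This gives the bound $M|G|$, which is estimated in \eqref{eq:G}. Second, $v_i$ is $L$-Lipschitz, so by \eqref{eq:progress} the candidates of two productive rounds for the same clause are at distance at least $\delta/(4L)$. This gives $O(\delta^{-n})$. Third, Lemma~\ref{lem:visits} gives $O(\rho^{-(k-1)})\sum_iK_i(\omega)$, where $K_i$ is the number of cubes in Lemma~\ref{lem:cubes} for clause $i$.

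Let $N(\omega)$ be one more than the least of these bounds. The first two give statement~1. In an analytic family, the third has expectation $O(\rho^{-(n+k-1)})=O(\delta^{-(n+k-1)/2})$ by Lemma~\ref{lem:cubes}. Statement~2 follows, because
\[
\alpha=\min\{n,\ m,\ (n+k-1)/2,\ (m+k-1)/2\}.
\]
Statement~3 follows in the same way from the second part of Lemma~\ref{lem:cubes}.\qed
\end{proof}

For $C^\infty$ functions we may take $r$ as large as we like, which gives $\delta^{-\alpha-o(1)}$. The theorem also shows that the universal quantifiers can be eliminated, up to $\delta$, by a small number of instances.

\begin{corollary}\label{cor:qe}
For each formula $\varphi$ of an analytic family there is a set of $O(\delta^{-\alpha})$ ground instances whose conjunction implies $\varphi^{-\delta}$ on $X$. In particular, if $\varphi^{-\delta}$ is unsatisfiable, then $\varphi$ has a refutation of size $O(\delta^{-\alpha})$.
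\end{corollary}
\begin{proof}
Fix $\omega$ with $N(\omega)\le\mathbb{E}\,N$. As long as possible, let Line~\ref{line:syn} return a point that satisfies the instances in $I$ and violates $\varphi^{-\delta}$. Each such round is productive, so after at most $N(\omega)$ rounds no such point is left.\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In all the formulas of this section $\varphi^{-\delta}$ is unsatisfiable, so a $\delta$-complete procedure must answer {\bf unsat}. Each consists of one clause with polynomials of degree at most two. Taking the coefficient $2\delta$ as the parameter places it in a fixed analytic family, so Theorem~\ref{thm:upper} applies to it.

\subsection{All Instantiation Procedures}

\begin{theorem}[Optimality]\label{thm:lower}
For all $n,m,k\ge1$ there is an analytic family of formulas of width $k$ and degree at most two with the following property. For every $\delta$ it contains a formula $\varphi$ such that $\varphi^{-\delta}$ is unsatisfiable and every refutation of $\varphi$ has $\Omega(\delta^{-\alpha})$ instances.
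\end{theorem}
\begin{proof}
Let $p=\min\{d,k-1\}$, so that $\alpha=(d+p)/2$. Write $\xi_l=x_l-y_l$ for $l\le d$. Take the clause with the $p+1\le k$ functions
\[
g_j=2\delta+\xi_j\quad(1\le j\le p),\qquad g_{p+1}=2\delta-\sum_{l\le p}\xi_l-\sum_{p<l\le d}\xi_l^2 .
\]
For every $x$, a point $y$ with $\xi=0$ has violation $2\delta$. So $\varphi^{-\delta}$ is unsatisfiable.

If the instance at $y$ excludes $x$, then all the $g_j$ are positive. This forces $-2\delta<\xi_l<2p\delta$ for $l\le p$, and $\xi_l^2<2(p+1)\delta$ for $p<l\le d$. So one instance excludes a subset of $X$ of volume $O(\delta^{p+(d-p)/2})=O(\delta^{\alpha})$. A refutation must exclude volume $1$.\qed
\end{proof}

\subsection{Most Violated Counterexamples}\label{sec:greedy}

One might expect exact global maximization of the violation to be at least as good as the two steps of Algorithm~\ref{alg:main}. We show that it is not. For $x,y\in[0,1]^\ell$ and $z=(z_1,\dots,z_{k-1})$ with $z_j\in[-1,1]^\ell$, consider the clause of width $k$ whose violation is
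\[
W(x,y,z)=\min\big\{2\delta-\norm{x-y}^2,\ \ 2\delta+z_1\cdot(x-y),\ \dots,\ 2\delta+z_{k-1}\cdot(x-y)\big\}.
\]
We have $W\le2\delta$, with equality exactly when $x=y$.

\begin{lemma}\label{lem:set}
Let $k\ge5$, $\ell\ge k-2$ and $\beta=(k-4)\lfloor\ell/(k-2)\rfloor$. For all sufficiently small $\delta$ there are a set $S\subseteq[0,1]^\ell$ of size $\Omega(\delta^{-\beta})$ and a map $y\mapsto z(y)$ on $[0,1]^\ell$ such that, for each $y$, at most one $x\in S$ has $W(x,y,z(y))>0$.
\end{lemma}
\begin{proof}
Put $h=k-2$ and $\gamma=8(\ell h+1)\delta$. We construct a set $S_0\subseteq[0,1]^h$ from nested spheres, and then take a power of it.

\emph{One block.} Define radii and separations by
\[
R_1=\tfrac14,\qquad\theta_j=\sqrt{\gamma/R_j},\qquad R_{j+1}=R_j\theta_j/8 .
\]
By induction, $R_j=\Theta(\delta^{1-2^{1-j}})$ and $\theta_j=\Theta(\delta^{2^{-j}})$ for $j\le h-1$. For small $\delta$ these $\theta_j$ are at most $1$. Hence, with indices running up to $h-1$,
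\[
\sum_{i>j}R_i\le R_j\theta_j/4\qquad\text{and}\qquad\sum_iR_i<1/2 .
\]

Build a tree of orthonormal sequences in $\R^h$ as follows. For each sequence $u_1,\dots,u_{j-1}$ already in the tree, with $j\le h-1$, choose a $\theta_j$-separated set of $\Omega(\theta_j^{-(h-j)})$ unit vectors orthogonal to it. These are its possible continuations $u_j$. To a leaf $(u_1,\dots,u_{h-1})$ assign the point
\[
\sigma=(\tfrac12,\dots,\tfrac12)+\sum_jR_ju_j\in[0,1]^h ,
\]
and let $S_0$ be the set of these points.

Consider leaves $u,u'$ that agree before level $j$, with points $\sigma,\sigma'$. Put $\eta=\norm{u_j-u'_j}$. By orthonormality,
\[
u_j\cdot(\sigma'-\sigma)=-R_j\eta^2/2+\sum_{i>j}R_i\,(u_j-u'_j)\cdot u'_i .
\]
If $u_j\neq u'_j$, then $\eta\ge\theta_j$, and the last sum is at most $\eta R_j\theta_j/4\le R_j\eta^2/4$. Therefore
\begin{equation}\label{eq:sep}
u_j\cdot(\sigma'-\sigma)=0\ \text{ if }u_j=u'_j,\qquad u_j\cdot(\sigma'-\sigma)\le-\gamma/4\ \text{ otherwise.}
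\end{equation}
In particular, distinct leaves give distinct points. Since $\sum_{j=1}^{h-1}(h-j)2^{-j}=h-2+2^{1-h}$, we get $|S_0|=\Omega(\delta^{-(h-2)})$.

\emph{The product.} Split the coordinates into $\lfloor\ell/h\rfloor$ blocks of size $h$ and a remainder. Let $S$ consist of the points that have every block in $S_0$ and remainder zero. Then $|S|=\Omega(\delta^{-\beta})$. There are $k-1=h+1$ vectors $z_j$ to choose for a given $y$, and we distinguish two cases.

Suppose first that some block of $y$ has $\ell_\infty$-distance at least $2h\delta$ from $S_0$. Let $z_1,\dots,z_h$ be the coordinate vectors of that block, and let $z_{h+1}=-(z_1+\dots+z_h)$. If $W(x,y,z)>0$, then the coordinates of $x-y$ in this block exceed $-2\delta$ and have sum less than $2\delta$. So each has absolute value less than $2h\delta$, and $x\notin S$.

Otherwise there is $\sigma\in S$ within $\ell_\infty$-distance $2h\delta$ of $y$ on every block. For $j\le h-1$, let $z_j$ be the concatenation of the vectors $u_j$ from the leaves of the blocks of $\sigma$, padded with zeros. Let $z_h=z_{h+1}=0$. Take $x\in S\setminus\{\sigma\}$, and let $j$ be the first level at which the leaves of $x$ and $\sigma$ differ in some block. Then \eqref{eq:sep} applies at level $j$ in every block, and summing gives $z_j\cdot(x-\sigma)\le-\gamma/4$. Also $z_j\cdot(\sigma-y)\le2\ell h\delta$. Thus $z_j\cdot(x-y)\le-2\delta$, and $W(x,y,z)\le0$.\qed
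\end{proof}

\begin{theorem}[Most Violated Counterexamples]\label{thm:greedy}
Let $k,\ell,\beta$ be as in Lemma~\ref{lem:set}, and let $\delta$ be sufficiently small.
\begin{enumerate}
\item For $\exists x\,\forall y,z\ (W\le0)$, which has $n=\ell$, there is a rule that assigns to each candidate a counterexample of maximum violation, such that every refutation made of these counterexamples has size $\Omega(\delta^{-\beta})$.
\item For $\exists y,z\,\forall x\ (W\le0)$, which has $m=\ell$, each candidate has a unique counterexample of maximum violation. For some choice of candidates, the loop that learns these counterexamples takes $\Omega(\delta^{-\beta})$ rounds.
\end{enumerate}
On both formulas, Algorithm~\ref{alg:main} takes $O(\delta^{-(\ell+k-1)/2})$ rounds in expectation.
\end{theorem}
\begin{proof}
For the first statement, answer the candidate $x$ by $(y,z)=(x,z(x))$. This has the maximum violation $2\delta$. By Lemma~\ref{lem:set} it excludes at most one point of $S$, so a refutation needs $|S|$ such instances.

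For the second statement, the unique maximizer at the candidate $(y,z)$ is $x=y$. Propose the candidates $(\sigma,z(\sigma))$ for $\sigma\in S$, in any order. Since $W(\sigma,\sigma,z(\sigma))>0$, Lemma~\ref{lem:set} gives $W(\sigma',\sigma,z(\sigma))\le0$ for all other $\sigma'\in S$. So each candidate satisfies all the instances learned before it.

The last claim is Theorem~\ref{thm:upper}.\qed
\end{proof}

For $k=7$ and $\ell$ divisible by $5$, the two exponents are $3\ell/5$ and $\ell/2+3$. For $\ell=(k-2)^2$ they are $\ell-2\sqrt\ell$ and $(\ell+\sqrt\ell+1)/2$. In the first statement no synthesizer can compensate for the way in which ties are broken. The second statement shows that the loss can also occur without ties.

\subsection{Box Pruning}

The procedure of~\cite{KSG} does not store instances. It keeps a collection of boxes, initially $\{X\}$, and answers {\bf unsat} when none is left. A \emph{branching step} splits a box. A \emph{pruning step} chooses one ground instance and replaces a box $B$ by a possibly empty sub-box that contains all points of $B$ satisfying that instance. Each pass through the $\forall$-clause pruning loop of~\cite{KSG} that finds a counterexample is such a step.

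\begin{theorem}[Box Pruning]\label{thm:box}
Let $\bar x=(x_1+\dots+x_n)/n$, and consider
\[
\forall y\in[0,1]\ \big(2\delta+\bar x-y\le0\ \vee\ 2\delta-\bar x+y\le0\big).
\]
Any refutation by branching and pruning steps has at least $(4\delta)^{-n}/(2n)$ pruning steps, whichever counterexamples it uses. Algorithm~\ref{alg:main} always takes $O(\delta^{-1})$ rounds on this formula.
\end{theorem}
\begin{proof}
Taking $y=\bar x$ shows that the $\delta$-weakening is unsatisfiable. The instance at $y$ excludes the slab $|\bar x-y|<2\delta$. Up to a null set, the region removed by a pruning step is a union of at most $2n$ boxes whose interiors lie in this slab. The side lengths of such a box have mean at most $4\delta$, so its volume is at most $(4\delta)^n$. Branching removes no volume, and the total volume must fall from $1$ to $0$. The last claim is the first statement of Theorem~\ref{thm:upper} with $m=1$.\qed
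\end{proof}

\section{Conclusion}

For analytic $\exists\forall$-formulas on boxes, the worst-case number of ground counterexamples is governed by the smaller quantifier block and by the width of the clauses, through the exponent \eqref{eq:alpha}. Local optimization attains this exponent when it is combined with a random perturbation and with rounding, and when the learned instances are kept. Neither global maximization of the violation nor box pruning attains it in general. The constants in our upper bound are not explicit, and we have not evaluated the algorithm experimentally. It remains open whether the synthesis step can be implemented so that the total running time shows a comparable saving.

\end{document}
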